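# Smoothness Raises the Stability Term to the Power $1+\alpha$: Sharp High-Probability Bounds for Pointwise Stable Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

For convex losses with $\alpha$-Hölder gradients, Fan and Lei showed that the distance from a model to the empirical minimizer enters the excess risk through its $(1+\alpha)$-th power. We ask whether the same holds for the stability of an arbitrary algorithm, and we prove that it does. If replacing the $i$-th example moves the output by at most $\beta_i$, then instability costs $(\bar\beta\log(1/\delta))^{1+\alpha}$ with probability $1-\delta$, where $\bar\beta$ is the quadratic mean of the $\beta_i$. The bound is dimension-free and contains no $\log n$. We construct a matching example for every $\alpha\in[0,1]$. The result follows from a more precise statement: a stable approximate minimizer of the empirical risk also approximately minimizes the population risk plus one random linear function. This determines the optimal dimension-free remainder, of order $n^{-(1+\alpha)/2}$, in the first-order approximation of the empirical minimizer.

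*Keywords:* Learning Theory, Algorithmic Stability, Hölder Smoothness, Excess Risk, Stochastic Gradient Descent

## 1. Introduction

Stability analysis bounds the risk of a learned model by its sensitivity to single training examples. It is especially useful in convex learning, where it gives dimension-free bounds even when uniform convergence fails [18].

Suppose that the loss is $G$-Lipschitz, the objective is $\lambda$-strongly convex, and replacing one of $n$ examples moves the output $A(S)$ by at most $\beta$. Let $F$ be the population risk and $\mathbf w^*$ its minimizer. With probability $1-\delta$, the best bounds based on stability in function values [12, 16] have the form

$$F(A(S))-F(\mathbf w^*)\lesssim \text{optimization error}+G\Big(\beta+\frac{G}{\lambda n}\Big)\log(1/\delta).\tag{1.1}$$

Smoothness plays no role in (1.1). Fan and Lei [8, Theorem 7] found one place where it helps. For $\alpha$-Hölder gradients they proved, suppressing problem constants,

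$$F(A(S))-F(\mathbf w^*)\lesssim\frac{\log n\log(1/\delta)}{\lambda n}+\hat\Delta_\lambda^{\frac{1+\alpha}{2}},\tag{1.2}$$

where $\hat\Delta_\lambda$ is the optimization error divided by $\lambda$. Their proof deliberately avoids the stability of $A$, because smoothness does not reduce the stability parameter [8, Remark 5]. Yet $\hat\Delta_\lambda^{1/2}$ is exactly the order of the instability that inexact optimization can create. This suggests two questions.

- Is the exponent $1+\alpha$ a property of stability itself? That is, can $G\beta$ in (1.1) be replaced by a multiple of $\beta^{1+\alpha}$ for every algorithm, with high probability and without a low-noise assumption?
- If so, what remains at first order? The quantity $G/(\lambda n)$ is also a stability parameter, but the corresponding error of order $1/n$ cannot disappear entirely.

We answer both questions. Our contributions are the following.

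- We show that the sample acts at first order only through one vector $\xi_S$, the error of the empirical gradient at $\mathbf w^*$. Every pointwise stable algorithm minimizes $F+\langle\xi_S,\cdot\rangle$ up to its optimization error and a term of order $\big((\bar\beta+G/(\lambda n))\log(1/\delta)\big)^{1+\alpha}$. The theorem covers any modulus of continuity of the gradients, as well as constraints and nonsmooth regularizers.
- We deduce excess risk bounds for strongly convex and for convex problems. For convex problems, stability of order $n^{-1/(2+2\alpha)}$ already suffices for the optimal rate $n^{-1/2}$.
- We prove that the exponent $1+\alpha$ is optimal for both the stability parameter and the confidence factor. We also show that the generalization gap in gradients is too large to yield these results.
- For projected stochastic gradient descent (SGD) on smooth losses, with step size $\eta$ and $T$ steps, we replace the usual term $\eta T/n$ in the high-probability bound by its square.

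Section 2 reviews earlier work. Section 3 states the main results, and Section 4 applies them to SGD. The proofs are in Sections 5 and 6, and Section 7 concludes. The Appendix contains two elementary lemmas.

## 2. Related Work

### 2.1. Stability and Risk Bounds

High-probability bounds under uniform stability originate in [2] and were made nearly optimal in [9, 3]. Fast rates for the excess risk appear in [12]. Fan and Lei [8] gave each example its own stability parameter and extended the analysis to gradients. Nguyen-Cung and Nguyen [15, 16] removed the remaining factor $\log n$, and matching lower bounds for bounded losses are in [6, 16].

Smoothness has been exploited in two ways. Lei and Ying [13] combined model stability with the self-bounding property of smooth losses [20]. Their bounds are superlinear in the stability parameter when the risk is small. They are the closest precedent for our exponent, but they hold in expectation, and [8, Remark 7] describes an obstacle to using this approach with pointwise uniform stability. The works [21, 16] instead obtain high-probability bounds through stability in gradients. We compare with them in Remark 2.

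### 2.2. First-Order Approximation of Empirical Minimizers

Expansions of estimators in terms of an average gradient go back to Bahadur [1]. In fixed dimension, empirical minimizers were compared asymptotically with minimizers of a linearly perturbed population risk in [11, 19]. The same perturbation governs local minimax risk [7]. Our comparison is non-asymptotic and dimension-free. It needs no Hessian, and it applies to every stable algorithm.

## 3. Main Results

### 3.1. Problem Setup

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample from a space $\mathcal Z$. For a loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$ and a regularizer $r:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, put

$$\bar\ell(\mathbf w)=\mathbb E_z\ell(\mathbf w;z),\qquad F=\bar\ell+r,\qquad F_S=\frac1n\sum_{i=1}^n\ell(\cdot;z_i)+r.$$

All maps are assumed measurable, and $\mathbb E_z|\ell(0;z)|<\infty$.

**Assumption 1.** Each $\ell(\cdot;z)$ is convex, differentiable and $G$-Lipschitz. The function $r$ is proper, lower semicontinuous and convex.

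We measure smoothness by the modulus

$$\omega(s)=\sup\big\{\|\nabla\ell(\mathbf w;z)-\nabla\ell(\mathbf v;z)\|:\ \|\mathbf w-\mathbf v\|\le s,\ z\in\mathcal Z\big\}.$$

Always $\omega\le2G$, and subdividing a segment gives $\omega(t)\le\lceil t/s\rceil\omega(s)$. The gradients are $(\alpha,L_\alpha)$-Hölder if $\omega(s)\le L_\alpha s^\alpha$ for all $s>0$.

**Definition 1.** An algorithm $A:\mathcal Z^n\to\operatorname{dom}r$ is *$\boldsymbol\beta$-pointwise stable in arguments* if $\|A(S)-A(S')\|\le\beta_i$ whenever $S$ and $S'$ differ only at position $i$. We write $\bar\beta=(\frac1n\sum_i\beta_i^2)^{1/2}$.

This is the pointwise version of argument stability [14]. The stability estimates for SGD in [8] are all proved through this property.

The optimization error is $\Delta=F_S(A(S))-\min F_S$. The letter $C$ and the symbol $\lesssim$ refer to universal constants only. For a random vector $Y$, let $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. Throughout,

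$$p=\max\{4,\log(1/\delta)\},\qquad\delta\in(0,1).$$

By Markov's inequality, $\|Y\|\le e\|Y\|_p$ with probability at least $1-\delta$.

### 3.2. Concentration Inequality

Let $x$ be uniform on $\{-1,1\}^n$, and let $x^{(j)}$ be $x$ with its $j$-th sign reversed. Set $\partial_jg(x)=x_j(g(x)-g(x^{(j)}))/2$. This is the coefficient of $x_j$ in $g$, and it does not depend on $x_j$.

**Theorem 1.** *Let $g_1,\dots,g_n$ map $\{-1,1\}^n$ into a Euclidean space, and suppose that $g_i$ does not depend on $x_i$. For every $q\ge4$,*

$$\Big\|\sum_ix_ig_i\Big\|_q\le\sqrt q\Big(\sum_i\|\mathbb Eg_i\|^2\Big)^{1/2}+96q\,\Big\|\Big(\sum_{i,j}\|\partial_jg_i\|^2\Big)^{1/2}\Big\|_q.$$

**Remark 1.** In [8, Theorem 1] and [16, Theorem 1], each increment is replaced by its supremum before summation. We need to keep the increments random, because they will be bounded by the risk that we are estimating. The proof adapts the obstacle method of Ouyang, Spector and Stockdale [17], which was used for Gaussian divergences in [4] and on product spaces in [16].

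### 3.3. Stability and Excess Risk

Suppose that $r$ is $\lambda$-strongly convex, and let $\mathbf w^*$ minimize $F$. Define the gradient noise, the *tilted risk* and its minimizer by

$$\xi_S=\frac1n\sum_{i=1}^n\nabla\ell(\mathbf w^*;z_i)-\nabla\bar\ell(\mathbf w^*),\qquad\Phi_S=F+\langle\xi_S,\cdot\rangle,\qquad\tilde{\mathbf w}_S=\arg\min\Phi_S.$$

Thus $\tilde{\mathbf w}_S$ is a deterministic $1/\lambda$-Lipschitz function of one i.i.d. average. Let

$$\mathcal E=\Phi_S(A(S))-\Phi_S(\tilde{\mathbf w}_S).$$

**Theorem 2 (Tilted Risk).** *Let Assumption 1 hold with $r$ being $\lambda$-strongly convex, and let $A$ be $\boldsymbol\beta$-pointwise stable in arguments. Then*

$$\|\mathcal E\|_p\le2\|\Delta\|_p+Cs\,\omega(s),\qquad\text{where }s=p\Big(\bar\beta+\frac G{\lambda n}\Big).$$

There is no restriction on the sample size or the dimension. The next two corollaries give the resulting excess risk bounds.

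**Corollary 3 (Strongly Convex Case).** *In the setting of Theorem 2, let the gradients be $(\alpha,L_\alpha)$-Hölder. With probability at least $1-\delta$,*

$$F(A(S))-F(\mathbf w^*)\le\frac{\|\xi_S\|^2}\lambda+C\|\Delta\|_p+CL_\alpha\Big(p\bar\beta+\frac{pG}{\lambda n}\Big)^{1+\alpha}.$$

**Corollary 4 (Convex Case).** *Let Assumption 1 hold, and let $\operatorname{dom}r$ have diameter at most $R$. If $A$ is $\boldsymbol\beta$-pointwise stable in arguments, then*

$$\|F(A(S))-\min F\|_p\lesssim\|\Delta\|_p+GR\sqrt{p/n}+p\bar\beta\,\omega(p\bar\beta).$$

*For $(\alpha,L_\alpha)$-Hölder gradients, the last term is at most $L_\alpha(p\bar\beta)^{1+\alpha}$.*

**Remark 2.** The first term in Corollary 3 does not depend on $A$. Its mean is $\sigma_*^2/(\lambda n)$, where $\sigma_*^2$ is the variance of the gradient at $\mathbf w^*$. Since $s\omega(s)\le2Gs$, our stability term never exceeds the order of the one in (1.1).

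The best bound through stability in gradients [16], which improves [21], has stability term $p^2\gamma^2/\lambda$. Here $\gamma$ is the gradient stability, for which argument stability $\beta$ gives $\gamma=L_\alpha\beta^\alpha$. For $\beta\ge G/(\lambda n)$, the ratio of that term to ours is of order $(L_\alpha/\lambda)(p/\beta)^{1-\alpha}$. We therefore gain the condition number when $\alpha=1$ and a power of $\beta$ when $\alpha<1$. On the other hand, those works allow some nonconvex losses and use the realized optimization error, whereas we use its $p$-th moment.

The empirical minimizer $A_{\mathrm e}(S)=\arg\min F_S$ has $\Delta=0$ and $\beta_i=2G/(\lambda n)$. This gives the following consequence.

**Corollary 5 (Empirical Minimizer).** *In the setting of Corollary 3, with probability at least $1-\delta$,*

$$\lambda\|A_{\mathrm e}(S)-\tilde{\mathbf w}_S\|^2\lesssim L_\alpha\Big(\frac{pG}{\lambda n}\Big)^{1+\alpha}.$$

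**Remark 3.** The distance is $O(n^{-(1+\alpha)/2})$, while the fluctuations of $A_{\mathrm e}(S)$ are generally of order $n^{-1/2}$. More generally, fix $G$, $\lambda$, $\delta$ and any modulus with $\omega(0+)=0$. Theorem 2 then shows that the distance is $o(n^{-1/2})$, uniformly over the dimension.

### 3.4. Lower Bounds

The first lower bound concerns general stable algorithms.

**Theorem 6.** *Let $\alpha\in[0,1]$, $L_\alpha,\beta>0$ and $\theta\in(0,1/4]$. Suppose that*

$$m=\Big\lfloor\frac{\log(1/\delta)}{3\log(1/\theta)}\Big\rfloor\quad\text{satisfies}\quad1\le m\le\frac{\theta n}2.$$

*There are a problem as in Corollary 3 and a $(\beta,\dots,\beta)$-pointwise stable algorithm such that $G/(\lambda n)\le\beta$ and the following hold.*

1. *For every $S$, we have $\xi_S=0$ and $\Delta\le4\theta\,(F(A(S))-F(\mathbf w^*))$.*
2. *With probability at least $\delta$, we have $F(A(S))-F(\mathbf w^*)\ge\frac1{16}L_\alpha(\beta m/2)^{1+\alpha}$.*

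**Remark 4.** Since $\theta$ can be any small constant, the term $L_\alpha(\beta\log(1/\delta))^{1+\alpha}$ is necessary in Theorem 2 and Corollary 3, whatever constant multiplies $\|\Delta\|_p$. The example has a bounded domain with $GR\lesssim L_\alpha(\beta m)^{1+\alpha}$. The same conclusion therefore applies to Corollary 4 when $p=o(n)$.

The second lower bound concerns exact empirical minimization.

**Theorem 7.** *Let $\alpha\in[0,1]$ and $s_0=G/(\lambda n)$, and suppose that $3G/n\le L_\alpha s_0^\alpha\le G$. For each of the following inequalities, there is a problem as in Corollary 3, with $r=\frac\lambda2\|\cdot\|^2$, for which it holds with probability at least $1/2$:*

$$\lambda\|A_{\mathrm e}(S)-\tilde{\mathbf w}_S\|^2\ge L_\alpha s_0^{1+\alpha}/75,\tag{3.1}$$

$$\|\nabla F(A_{\mathrm e}(S))-\nabla F_S(A_{\mathrm e}(S))+\nabla F_S(\mathbf w^*)\|\ge L_\alpha s_0^\alpha/15.\tag{3.2}$$

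**Remark 5.** For fixed parameters and $0<\alpha<1$, the hypothesis holds for all large $n$. By (3.1), Corollary 5 is then optimal in $n,\lambda,G$ and $L_\alpha$ at constant confidence.

The left side of (3.2) is the recentred gradient gap considered in [8, Corollary 13]. For $\alpha\le1/2$ it need not be $o(n^{-1/2})$. In that range, no bound on its norm can show that $A_{\mathrm e}(S)$ and $\tilde{\mathbf w}_S$ agree to first order. Corollary 5 shows that they agree for every $\alpha>0$.

## 4. Applications to Stochastic Gradient Descent

Let $r$ be the indicator of a closed convex set $\mathcal W$ of diameter at most $R$. Starting from a fixed $\mathbf w_1\in\mathcal W$, projected SGD draws independent uniform indices $j_t\in[n]$ and sets

$$\mathbf w_{t+1}=\Pi_{\mathcal W}\big(\mathbf w_t-\eta\nabla\ell(\mathbf w_t;z_{j_t})\big),\qquad A(S)=\frac1T\sum_{t=1}^T\mathbf w_t.$$

**Corollary 8.** *Let Assumption 1 hold with $(1,L_1)$-Hölder gradients. If $\eta\le2/L_1$ and $T\ge pn$, then with probability at least $1-\delta$ over the sample and the indices,*

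$$F(A(S))-\min F\lesssim\frac{R^2}{\eta T}+\eta G^2+GR\sqrt{\frac pn}+L_1\Big(\frac{pG\eta T}n\Big)^2.$$

**Remark 6.** In this regime, the stability term of [8, Corollary 11] is of order $(\eta T/n)\log n\log(1/\delta)$, and [16] removes the factor $\log n$. Fix $G,R,L_1,\delta$ and take $\eta\lesssim n^{-1/2}$. Those bounds certify the rate $n^{-1/2}$ only for $\eta T\asymp n^{1/2}$. Corollary 8 certifies it throughout $n^{1/2}\lesssim\eta T\lesssim n^{3/4}$.

## 5. Proofs on Stability and Excess Risk

We use the Hilbert-space Khintchine and Marcinkiewicz–Zygmund inequalities, both stated in [8, Section 5.1]. For $q\ge2$, fixed vectors $a_i$, and independent centered vectors $Y_i$ with $\|Y_i\|\le b$, they give

$$\Big\|\sum_ix_ia_i\Big\|_q\le\Big(q\sum_i\|a_i\|^2\Big)^{1/2},\qquad\Big\|\sum_{i=1}^kY_i\Big\|_q\le2b\sqrt{kq}.\tag{5.1}$$

In particular, $\|\xi_S\|_{2p}\lesssim G\sqrt{p/n}$.

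### 5.1. Proof of Theorem 1

By (5.1), it suffices to treat the case $\mathbb Eg_i=0$. Put $X=\sum_ix_ig_i$ and

$$\mathcal Nu(x)=u(x)+\frac12\sum_j\big(u(x)-u(x^{(j)})\big).$$

This self-adjoint operator multiplies Walsh monomials of degree $k$ by $k+1$. Hence $\mathcal N^{-1}=\int_0^1T_\rho\,d\rho$, where $T_\rho$ is the noise operator, and $\mathcal N^{-1}$ is a contraction on Hilbert-valued $L_q$. Checking on monomials gives $g_i=\sum_jx_j\mathcal N^{-1}\partial_jg_i$ and

$$\mathcal NX=\sum_{i\ne j}x_ix_jb_{ij},\qquad b_{ij}=(I+2\mathcal N^{-1})\partial_jg_i.$$

The function $b_{ij}$ depends on neither $x_i$ nor $x_j$. For $B=(\sum_{i\ne j}\|b_{ij}\|^2)^{1/2}$, we have $\|B\|_q\le3\|(\sum_{i,j}\|\partial_jg_i\|^2)^{1/2}\|_q$. It remains to show that $\|X\|_q\le32q\|B\|_q$.

*A decomposition of test functions.* Let $\|f\|\le1$ pointwise and $\mathbb E\|f\|\le t$. Let $u$ minimize the strongly convex functional

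$$\tfrac12\mathbb E\langle u,\mathcal Nu\rangle+\tfrac12\mathbb E\|u\|-\mathbb E\langle f,u\rangle.$$

The optimality condition reads $f=\mathcal Nu+\mu$. Here $\|\mu\|\le1/2$ everywhere, and $\mu=u/(2\|u\|)$ on $\Omega=\{u\ne0\}$. We claim that, pointwise,

$$\|\mu\|+\mathcal N(\|u\|)\le\|f\|.$$

On $\Omega$, this follows by pairing $f=\mathcal Nu+\mu$ with $u/\|u\|$. Off $\Omega$, it follows from $\|\mathcal Nu\|\le-\mathcal N(\|u\|)$. Since $\mathbb E\mathcal N(\|u\|)=\mathbb E\|u\|\ge0$, we obtain

$$\mathbb E\|\mu\|\le t,\qquad\mathbb P(\Omega)\le2t,\qquad\|\mathcal Nu\|_2\le\|f\|_2+\|\mu\|_2\le2\sqrt t.$$

The product $\|b_{ij}\|\|\partial_i\partial_ju\|$ is constant on each four-point face in the directions $i,j$. It vanishes unless that face meets $\Omega$. Therefore

$$\mathbb E\langle X,\mathcal Nu\rangle=\sum_{i\ne j}\mathbb E\langle b_{ij},\partial_i\partial_ju\rangle\le4\sum_{i\ne j}\mathbb E\big[\mathbb I_\Omega\|b_{ij}\|\|\partial_i\partial_ju\|\big]\le8\sqrt t\,\|\mathbb I_\Omega B\|_2.\tag{5.2}$$

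The last step uses $\sum_{i\ne j}\|\partial_i\partial_ju\|_2^2\le\|\mathcal Nu\|_2^2$, which holds because $k(k-1)\le(k+1)^2$.

*Rearrangement.* For $Y\ge0$, let $Y^*$ be its decreasing rearrangement, extended by zero beyond $1$, and let $Y^{**}(t)=t^{-1}\int_0^tY^*$. Put $K=\|X\|^{**}$. Then $tK(t)$ is the supremum of $\mathbb E\langle X,f\rangle$ over the functions $f$ above.

Since $2\mu$ is admissible at level $2t$, we have $\mathbb E\langle X,\mu\rangle\le tK(2t)$. Also $\|\mathbb I_\Omega B\|_2^2\le2t(B^2)^{**}(t)$. Together with (5.2), this gives

$$K(t)\le K(2t)+8\sqrt2\,\big((B^2)^{**}(t)\big)^{1/2},\qquad t>0.$$

Take norms in $L_q(0,\infty)$, where $K$ has finite norm. Hardy's inequality in $L_{q/2}$ has constant at most $2$, so $(1-2^{-1/q})\|K\|_{L_q}\le16\|B\|_q$. The claim follows from $\|X\|_q\le\|K\|_{L_q}$ and $1-2^{-1/q}\ge1/(2q)$. □

### 5.2. Proof of Theorem 2

We may assume $\|\Delta\|_p<\infty$. If $\omega(s)=0$, the losses are affine and $\mathcal E=\Delta$. Otherwise set

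$$M=\omega(s)/s,\qquad\varepsilon=s\omega(s)=Ms^2.$$

From $s\ge pG/(\lambda n)$ and $\omega\le2G$, we get

$$\frac{pM}n\le2\lambda,\qquad M\Big(\frac{pG}{\lambda n}\Big)^2\le\varepsilon.\tag{5.3}$$

**Symmetrization.** Define

$$h(\mathbf w;z)=\ell(\mathbf w;z)-\langle\nabla\ell(\mathbf w^*;z),\mathbf w\rangle,\qquad r_0(\mathbf w)=r(\mathbf w)+\langle\nabla\bar\ell(\mathbf w^*),\mathbf w\rangle.$$

Both functions are minimized at $\mathbf w^*$, and $h(\cdot;z)$ is convex and $2G$-Lipschitz.

Draw $2n$ independent examples $z_i^\pm$ and independent uniform signs $x$. Write $S_x=(z_i^{x_i})_i$ and $h_i^\pm=h(\cdot;z_i^\pm)$. Extend $x\mapsto\xi_{S_x}$ to an affine map $\xi(x)$ on $\mathbb R^n$. The coefficient of each $x_j$ in this map has norm at most $G/n$. For $x\in\mathbb R^n$, put

$$\Psi_x=\frac1{2n}\sum_i(h_i^++h_i^-)+r_0+\langle\xi(x),\cdot\rangle,\qquad v(x)=\arg\min\Psi_x.$$

By Lemma A.1, changing $x_j$ by $t$ moves $v(x)$ by at most $|t|G/(\lambda n)$. For $x\in\{-1,1\}^n$, define also

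$$D_x=\frac1{2n}\sum_ix_i(h_i^+-h_i^-),\qquad\Psi_x^\pm=\Psi_x\pm D_x.$$

Both $\Psi_x^+$ and $\Psi_x^-$ are $\lambda$-strongly convex. Since $S_x$ and $S_{-x}$ are independent samples,

$$\Psi_x^+=F_{S_x},\qquad\mathbb E[\Psi_x^-\mid S_x]=\Phi_{S_x}.\tag{5.4}$$

Fix one of the two superscripts, and abbreviate $h_i^\pm$ to $h_i$. By optimality of $v(x)$, the Bregman divergence of $\frac1{2n}\sum_i(h_i^++h_i^-)$ at $\mathbf w$, based at $v(x)$, is at most $\Psi_x(\mathbf w)-\Psi_x(v(x))$. Thus Lemma A.2 gives

$$\frac1n\sum_i\|\nabla h_i(\mathbf w)-\nabla h_i(v(x))\|^2\le8M\big(\Psi_x(\mathbf w)-\Psi_x(v(x))+\varepsilon\big).\tag{5.5}$$

**Smoothed gradients.** Inequality (5.5) requires all gradients to be evaluated at a common point. Theorem 1 requires the $i$-th gradient not to depend on $x_i$. The next lemma reconciles these requirements by adding noise to the tilt.

**Lemma 9.** *Given the $2n$ examples, there are maps $y_i:\{-1,1\}^n\to\mathbb R^d$ with $\|y_i\|\le2G$ such that $y_i$ does not depend on $x_i$ and, at every $x$,*

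$$\frac1n\sum_i\|y_i-\nabla h_i(v)\|^2\lesssim M\varepsilon,\qquad\|\partial_jy_i\|\le2Ms,\qquad\frac{p^2}{n^2}\sum_{i,j}\|\partial_jy_i\|^2\lesssim\lambda\varepsilon.\tag{5.6}$$

*Proof.* Let $\tau^2=\lambda n\varepsilon/G^2$ and $b=\sqrt{1+\tau^2}$. By (5.3),

$$\Big(\frac{bG}{\lambda n}\Big)^2\le\frac{s^2}{p^2}+\frac{Ms^2}{\lambda n}\le\frac{s^2}{p^2}+\frac{2s^2}p\le s^2.\tag{5.7}$$

Given $x$, let $X_1,\dots,X_n\in\{-b,b\}$ be independent with means $x_j$. Each has variance $\tau^2$. Let $X^{[i]}$ be $X$ with its $i$-th coordinate set to zero, and define

$$Y_i=\nabla h_i(v(X^{[i]})),\qquad y_i(x)=\mathbb E_XY_i.$$

Then $\|y_i\|\le2G$, and $y_i$ does not depend on $x_i$.

By (5.7) and Lemma A.2, $\|Y_i-\nabla h_i(v(X))\|\le2Ms$. Moreover, $\mathbb E_X\|\xi(X)-\xi(x)\|^2\le\tau^2G^2/n=\lambda\varepsilon$. Lemma A.1 therefore gives $\mathbb E_X[\Psi_x(v(X))-\Psi_x(v(x))]\le\varepsilon/2$. Applying (5.5) at $\mathbf w=v(X)$, we find

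$$\frac1n\sum_i\mathbb E_X\|Y_i-\nabla h_i(v(x))\|^2\le32M\varepsilon.\tag{5.8}$$

Jensen's inequality yields the first claim.

For fixed $i,j$, write $Y_i=P+X_jQ$, where $P$ and $Q$ do not depend on $X_j$. Reversing $X_j$ moves $v(X^{[i]})$ by at most $2s$, so $\|Q\|\le3Ms/(2b)$. Also,

$$\partial_jy_i(x)=\mathbb E_XQ=\tau^{-2}\mathbb E_X[(X_j-x_j)Y_i].$$

This proves the second claim. The variables $(X_j-x_j)/\tau$ are centered and orthonormal. Bessel's inequality and (5.8) therefore give

$$\sum_{i,j}\|\partial_jy_i(x)\|^2\le\frac{32nM\varepsilon}{\tau^2}=\frac{32MG^2}\lambda.$$

The third claim now follows from (5.3). □

**A self-bounding inequality.** Put $\gamma_j=\beta_j+6G/(\lambda n)$, so that

$$\frac{p^2}n\sum_j\gamma_j^2\le36s^2.\tag{5.9}$$

From now on, moments are taken over both the examples and the signs.

**Lemma 10.** *Let $W(x)\in\operatorname{dom}r$, which may depend on all $2n$ examples, satisfy $\|W(x)-W(x^{(j)})\|\le\gamma_j$ for all $x,j$. Define*

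$$U=\Psi_x(W)-\Psi_x(v),\qquad\Xi=D_x(W)-D_x(v),\qquad\Lambda=\|U\|_p+\varepsilon.$$

*Then $\|\Xi\|_p\lesssim\varepsilon^{1/4}\Lambda^{3/4}$.*

*Proof.* It suffices to treat each superscript separately. Put $u=W-v$, so that $\|u\|^2\le2U/\lambda$. Define

$$\phi_i=h_i(W)-h_i(v)-\langle y_i,u\rangle,\qquad\phi_i^\circ(x)=\tfrac12\big(\phi_i(x)+\phi_i(x^{(i)})\big).$$

Since $\phi_i=\phi_i^\circ+x_i\partial_i\phi_i$, we have

$$\frac1n\sum_ix_i\big(h_i(W)-h_i(v)\big)=\Big\langle\frac1n\sum_ix_iy_i,u\Big\rangle+\frac1n\sum_i\partial_i\phi_i+\frac1n\sum_ix_i\phi_i^\circ=:I_1+I_2+I_3.$$

We apply Theorem 1 conditionally on the examples and then integrate. Jensen's inequality removes the conditional expectations from its first term.

*The term $I_1$.* The point $\mathbf w^*$ minimizes $\Psi_x-\langle\xi(x),\cdot\rangle$, and $\nabla h_i(\mathbf w^*)=0$. Lemma A.1, (5.5) and (5.6) imply

$$\frac1n\sum_i\|y_i\|^2\lesssim M\big(\varepsilon+\|\xi(x)\|^2/\lambda\big).$$

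Theorem 1 with $q=2p$, together with (5.6) and (5.3), gives

$$\Big\|\frac1n\sum_ix_iy_i\Big\|_{2p}\lesssim\sqrt{\frac{pM}n}\Big(\sqrt\varepsilon+G\sqrt{\frac p{\lambda n}}\Big)+\sqrt{\lambda\varepsilon}\lesssim\sqrt{\lambda\varepsilon}.$$

As $\|u\|_{2p}\le\sqrt{2\Lambda/\lambda}$, Hölder's inequality yields $\|I_1\|_p\lesssim\sqrt{\varepsilon\Lambda}$.

*Increments of $\phi_i$.* Set

$$e_i=\|\nabla h_i(W)-y_i\|+\|\nabla h_i(v)-y_i\|+M(s+\gamma_i).$$

We have

$$\frac1n\sum_ie_i^2\lesssim M(U+\varepsilon),\qquad e_i(x^{(i)})\le3e_i(x).\tag{5.10}$$

The first bound follows from (5.5), (5.6) and (5.9). The second follows from Lemma A.2, because reversing $x_i$ leaves $y_i$ unchanged and moves $W$ and $v$ by at most $\gamma_i$.

Fix $x'=x^{(j)}$, and let $\psi=h_i-\langle y_i(x'),\cdot\rangle$. Then

$$\phi_i(x)-\phi_i(x')=\big[\psi(W(x))-\psi(W(x'))\big]-\big[\psi(v(x))-\psi(v(x'))\big]+\langle y_i(x')-y_i(x),u(x)\rangle.$$

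By the second bound in (5.6), the gradients of $\psi$ at these four points have norms $\lesssim e_i(x)+e_i(x')$. Convexity gives $|\psi(a)-\psi(a')|\le\max\{\|\nabla\psi(a)\|,\|\nabla\psi(a')\|\}\|a-a'\|$. Hence

$$|\partial_j\phi_i(x)|\lesssim\gamma_j\big(e_i(x)+e_i(x^{(j)})\big)+\|\partial_jy_i(x)\|\|u(x)\|.\tag{5.11}$$

*The term $I_2$.* For $j=i$, (5.10) and (5.11) give $|\partial_i\phi_i|\lesssim\gamma_ie_i$. By the Cauchy–Schwarz inequality, $|I_2|\lesssim s\sqrt{M(U+\varepsilon)}$. Thus $\|I_2\|_p\lesssim\sqrt{\varepsilon\Lambda}$.

*The term $I_3$.* For $j\ne i$, average (5.11) over $x$ and $x^{(i)}$. Using (5.6), (5.10) and $\|u(x^{(i)})\|\le\|u(x)\|+2\gamma_i$, we obtain

$$|\partial_j\phi_i^\circ(x)|\lesssim\gamma_j\big(e_i(x)+e_i(x^{(j)})\big)+\|\partial_jy_i(x)\|\|u(x)\|+Ms\gamma_i.$$

Squaring and summing gives

$$\frac{p^2}{n^2}\sum_{i,j}|\partial_j\phi_i^\circ(x)|^2\lesssim\frac{p^2M}n\sum_j\gamma_j^2\big(U(x)+U(x^{(j)})+\varepsilon\big)+\varepsilon U(x)+\varepsilon^2.$$

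Each $U(x^{(j)})$ has the same law as $U(x)$. By Minkowski's inequality and (5.9), the right side has $L_{p/2}$ norm $\lesssim\varepsilon\Lambda$. Since $\mathbb E_x\phi_i^\circ=\mathbb E_x\phi_i$, Theorem 1 yields

$$\|I_3\|_p\lesssim J+\sqrt{\varepsilon\Lambda},\qquad J=\sqrt{\frac pn}\,\Big\|\Big(\frac1n\sum_i\phi_i^2\Big)^{1/2}\Big\|_p.$$

Convexity also gives $|\phi_i|\le\min\{e_i,4G\}\|u\|$. The two entries of this minimum imply, respectively,

$$J\lesssim\sqrt{\frac{pM}{\lambda n}}\,\Lambda,\qquad J\lesssim G\sqrt{\frac{p\Lambda}{\lambda n}}.$$

Multiplying these bounds and using (5.3), we get $J^2\lesssim\varepsilon^{1/2}\Lambda^{3/2}$. Since $\varepsilon\le\Lambda$, all three terms obey the stated bound. □

**Completion of the proof.** We apply Lemma 10 to

$$W^+(x)=A(S_x)\qquad\text{and}\qquad W^-(x)=\arg\min\Psi_x^-.$$

The first map is admissible by assumption. Reversing one sign changes $\Psi_x^-$ by a $6G/n$-Lipschitz function, so the second is admissible by Lemma A.1. Denote the associated quantities by $U^\pm,\Xi^\pm,\Lambda^\pm$, and let $\Delta$ be the optimization error on $S_x$.

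Comparing $W^\pm$ with $v$ in the objective $\Psi_x^\pm$ gives $U^++\Xi^+\le\Delta$ and $U^--\Xi^-\le0$. In both cases,

$$U^\pm\le\Delta+|\Xi^\pm|.$$

The crude bound $|\Xi^\pm|\le2G\sqrt{2U^\pm/\lambda}$ shows that $\Lambda^\pm<\infty$. Lemma 10 then gives

$$\Lambda^\pm\le\|\Delta\|_p+\varepsilon+C\varepsilon^{1/4}(\Lambda^\pm)^{3/4},$$

and hence $\Lambda^\pm\lesssim\|\Delta\|_p+\varepsilon$. Next,

$$\Psi_x^-(W^+)-\Psi_x^-(W^-)=\Psi_x^+(W^+)-\Psi_x^+(W^-)-2\Xi^++2\Xi^-\le\Delta+2|\Xi^+|+2|\Xi^-|.$$

By (5.4) and the minimality of $W^-$,

$$0\le\mathcal E=\mathbb E\big[\Psi_x^-(W^+)-\Psi_x^-(\tilde{\mathbf w}_{S_x})\mid S_x\big]\le\mathbb E\big[\Psi_x^-(W^+)-\Psi_x^-(W^-)\mid S_x\big].$$

Taking $L_p$ norms and applying Young's inequality, we conclude that

$$\|\mathcal E\|_p\le\|\Delta\|_p+C\varepsilon^{1/4}(\|\Delta\|_p+\varepsilon)^{3/4}\le2\|\Delta\|_p+C'\varepsilon.\qquad\square$$

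### 5.3. Proofs of Corollaries 3–5

Strong convexity gives $\lambda\|A(S)-\tilde{\mathbf w}_S\|^2\le2\mathcal E$, and Lemma A.1 gives $F(\tilde{\mathbf w}_S)-F(\mathbf w^*)\le\|\xi_S\|^2/(2\lambda)$. Moreover, $F(A(S))-F(\tilde{\mathbf w}_S)=\mathcal E-\langle\xi_S,A(S)-\tilde{\mathbf w}_S\rangle$. Therefore

$$F(A(S))-F(\mathbf w^*)\le\Big(\frac{\|\xi_S\|}{\sqrt{2\lambda}}+\sqrt{\mathcal E}\Big)^2\le\frac{\|\xi_S\|^2}\lambda+2\mathcal E.\tag{5.12}$$

Corollaries 3 and 5 now follow from Theorem 2 and Markov's inequality. For Corollary 5, Lemma A.1 provides $\beta_i=2G/(\lambda n)$.

For Corollary 4, choose a minimizer $\mathbf w^*$ of $F$, and add $\frac\lambda2\|\cdot-\mathbf w^*\|^2$ to $r$, with $\lambda=(G/R)\sqrt{p/n}$. This does not decrease the excess risk, and it increases $\Delta$ by at most $\lambda R^2/2$. By (5.12) and Theorem 2,

$$\|F(A(S))-F(\mathbf w^*)\|_p\lesssim\|\Delta\|_p+GR\sqrt{p/n}+s\omega(s),\qquad s=p\bar\beta+R\sqrt{p/n}.$$

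If $p\bar\beta\ge R\sqrt{p/n}$, then $s\omega(s)\le4p\bar\beta\,\omega(p\bar\beta)$. Otherwise $s\omega(s)\le4GR\sqrt{p/n}$. □

## 6. Proofs on Lower Bounds and Stochastic Gradient Descent

Let $H_\rho$ be the Huber function. It is convex, it equals $\|\cdot\|^2/2$ on the centered ball of radius $\rho$, and its gradient is the projection onto that ball.

The first construction combines a smoothed form of the loss in [18] with a ramp on an extreme feature, an idea used in [6].

*Proof of Theorem 6.* Let $t=\lfloor\theta n\rfloor$, $\pi_j=2^{-n}\binom nj$ and $d=\lceil1/(2\pi_t)\rceil$. Let $z$ be uniform on $\{0,1\}^d$. Put

$$\rho=\beta m/4,\qquad M=L_\alpha(2\rho)^{\alpha-1},\qquad\lambda=\theta M,\qquad\ell(\mathbf w;z)=MH_\rho(z\odot\mathbf w),$$

where $\odot$ is the coordinatewise product. Let $r=\frac\lambda2\|\cdot\|^2$ on the ball of radius $\rho$, and $r=+\infty$ outside it.

Then $\omega(s)\le M\min\{s,2\rho\}\le L_\alpha s^\alpha$. We may take $G=M\rho$, so $G/(\lambda n)=\beta m/(4\theta n)\le\beta$. Clearly $\mathbf w^*=0$ and $\xi_S=0$.

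Let $N_k$ count the examples whose $k$-th coordinate is $1$. With $\min\emptyset=+\infty$, define

$$A(S)_k=\frac\beta4\min\Big\{m,\ \Big(\min\big\{t,\min_{k'\ne k}N_{k'}\big\}-N_k\Big)_+\Big\}.$$

At most one coordinate is nonzero. Replacing an example changes each count by at most one. It therefore changes at most two coordinates of $A(S)$, each by at most $\beta/2$. This proves stability.

A nonzero coordinate $k$ has $N_k\le\theta n$. Consequently,

$$\Delta\le\theta M\|A(S)\|^2,\qquad F(A(S))-F(0)\ge\frac M4\|A(S)\|^2.\tag{6.1}$$

This proves the first assertion.

For $j\le t$, we have $\pi_{j-1}/\pi_j=j/(n-j+1)\le1/3$. Hence $\mathbb P(N_k<t)\le\pi_t/2$. For $t-m<j\le t$, the same ratio is at least $\theta/2$, so $\pi_{t-m}\ge(\theta/2)^m\pi_t$. The counts are independent. The probability that one of them equals $t-m$ and all others are at least $t$ is therefore at least

$$d\,\pi_{t-m}\Big(1-\frac{(d-1)\pi_t}2\Big)\ge\frac38\Big(\frac\theta2\Big)^m\ge\theta^{3m}\ge\delta.$$

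On this event $\|A(S)\|=\rho$, and (6.1) gives the second assertion. □

*Proof of Theorem 7.* Put $M=L_\alpha s_0^{\alpha-1}/3$ and $\kappa=M/\lambda$. The hypothesis says that $1\le\kappa\le n/3$. Let $z=(k,\sigma)$ be uniform on $[n^2]\times\{-1,1\}$. For $|c|\le1$ and $\mathbf w=(w_0,\dots,w_{n^2})$, define

$$\ell(\mathbf w;z)=-\frac G2\sigma w_k+MH_{s_0}(\sigma w_k-cw_0).$$

This loss is convex, and its gradient has norm at most $G/2+\sqrt2Ms_0\le G$. Also $\omega(s)\le3M\min\{s,s_0\}\le L_\alpha s^\alpha$.

We have $\mathbf w^*=0$, and the zeroth coordinate of $\xi_S=\nabla F_S(0)$ vanishes. Since $F$ is even in $w_0$, the zeroth coordinate of $\tilde{\mathbf w}_S$ vanishes as well.

With probability at least $1/2$, the sampled indices $k_1,\dots,k_n$ are distinct. On this event, set

$$b=\frac{s_0}{2(1+\kappa/n+c^2\kappa)},\qquad w_0=c\kappa b,\qquad w_{k_i}=\sigma_i\Big(\frac{s_0}2-\frac{\kappa b}n\Big),$$

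and set all other coordinates to zero. Then $\sigma_iw_{k_i}-cw_0=b\in[0,s_0]$, so every training loss is in its quadratic region. Substitution gives $\nabla F_S(\mathbf w)=0$, and hence $\mathbf w=A_{\mathrm e}(S)$.

For $c=\kappa^{-1/2}$, we get $w_0\ge\sqrt\kappa\,s_0/5$. Thus $\lambda w_0^2\ge Ms_0^2/25$, which proves (3.1).

For $c=1$, we get $s_0/5\le w_0\le s_0/2$, and $|w_k|\le s_0/2$ for every $k$. Every test loss is then in its quadratic region too. The zeroth coordinate of $\nabla F(\mathbf w)$ therefore equals $(M+\lambda)w_0\ge Ms_0/5$. This proves (3.2). □

*Proof of Corollary 8.* For a convex $L_1$-smooth loss, a gradient step with $\eta\le2/L_1$ is nonexpansive [10]. The projection is also nonexpansive. As in [8, Theorem 8], for fixed indices the algorithm is therefore pointwise stable with $\beta_i=2G\eta\sum_t\mathbb I_{[j_t=i]}$.

Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^n$. By (5.1) and $T\ge pn$,

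$$\|\bar\beta\|_{2p}=\frac{2G\eta}{\sqrt n}\Big\|\sum_t\mathbf e_{j_t}\Big\|_{2p}\lesssim\frac{G\eta}{\sqrt n}\Big(\frac T{\sqrt n}+\sqrt{pT}\Big)\lesssim\frac{G\eta T}n.$$

Let $\hat{\mathbf w}$ minimize $F_S$, and let $g_t=\frac1n\sum_i\nabla\ell(\mathbf w_t;z_i)$. Telescoping $\|\mathbf w_t-\hat{\mathbf w}\|^2$ and using convexity gives

$$\Delta\le\frac{R^2}{2\eta T}+\frac{\eta G^2}2+\frac1T\sum_t\langle g_t-\nabla\ell(\mathbf w_t;z_{j_t}),\mathbf w_t-\hat{\mathbf w}\rangle.$$

Given $S$, the summands are martingale differences bounded by $2GR$. By Azuma's inequality, their average has $L_p$ norm $\lesssim GR\sqrt{p/T}$. Now apply Corollary 4 conditionally on the indices, take the $L_p$ norm over the indices, and use Markov's inequality. □

## 7. Conclusion

For convex losses, the cost of instability is the product of a distance and the variation of the gradient over that distance. Under Hölder smoothness this cost is $L_\alpha(\bar\beta\log(1/\delta))^{1+\alpha}$, and the exponent is optimal. In strongly convex problems, the remaining first-order effect of the sample is a linear perturbation of the population risk.

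Two points are not settled here. Theorem 6 uses equal stability parameters, so it does not show that the quadratic mean is optimal for every vector $\boldsymbol\beta$. Theorem 7 is stated at constant confidence, so the empirical minimizer itself may have lighter tails than Corollary 5 provides.

## Appendix

### A. Two Inequalities for Convex Functions

**Lemma A.1.** *Let $\Psi$ and $\Psi+g$ be $\lambda$-strongly convex, with minimizers $v$ and $v'$. If $g$ is $K$-Lipschitz, then $\|v-v'\|\le K/\lambda$ and $\Psi(v')-\Psi(v)\le K^2/(2\lambda)$.*

*Proof.* Put $t=\|v-v'\|$. Strong convexity at the two minimizers gives

$$\frac\lambda2t^2\le\Psi(v')-\Psi(v)\le Kt-\frac\lambda2t^2.$$

Both claims follow. □

The next lemma treats a function with continuous gradient as smooth up to an additive error, as in [5].

**Lemma A.2.** *Let $g$ be the sum of $\ell(\cdot;z)$ and an affine function. Let $s>0$, $M=\omega(s)/s>0$ and $\varepsilon=Ms^2$. Then*

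$$\|\nabla g(\mathbf w)-\nabla g(\mathbf v)\|\le M(s+\|\mathbf w-\mathbf v\|),$$

$$\|\nabla g(\mathbf w)-\nabla g(\mathbf v)\|^2\le4M\big(g(\mathbf w)-g(\mathbf v)-\langle\nabla g(\mathbf v),\mathbf w-\mathbf v\rangle+\varepsilon\big).$$

*Proof.* The first inequality follows from $\omega(t)\le(1+t/s)\omega(s)$. Let $\psi=g-g(\mathbf v)-\langle\nabla g(\mathbf v),\cdot-\mathbf v\rangle$, which is nonnegative. Integrating the first inequality along a segment gives, for every vector $a$,

$$0\le\psi(\mathbf w+a)\le\psi(\mathbf w)+\langle\nabla\psi(\mathbf w),a\rangle+M\|a\|^2+\varepsilon/2.$$

Take $a=-\nabla\psi(\mathbf w)/(2M)$. □

## References

[1] R. R. Bahadur. A note on quantiles in large samples. *Annals of Mathematical Statistics*, 37, 1966.

[2] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[3] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *Conference on Learning Theory*, 2020.

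[4] F. Chen, S. Chewi, J. Lu, and M. S. Zhang. Sharp Gaussian divergence and Bernstein–Markov inequalities. arXiv:2609.32851, 2026.

[5] O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146, 2014.

[6] P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

[7] J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 49, 2021.

[8] J. Fan and Y. Lei. High-probability generalization bounds for pointwise uniformly stable algorithms. *Applied and Computational Harmonic Analysis*, 70, 2024.

[9] V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *Conference on Learning Theory*, 2019.

[10] M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *International Conference on Machine Learning*, 2016.

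[11] A. J. King and R. T. Rockafellar. Asymptotic theory for solutions in statistical estimation and stochastic programming. *Mathematics of Operations Research*, 18, 1993.

[12] Y. Klochkov and N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. In *Advances in Neural Information Processing Systems*, 2021.

[13] Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. In *International Conference on Machine Learning*, 2020.

[14] T. Liu, G. Lugosi, G. Neu, and D. Tao. Algorithmic stability and hypothesis complexity. In *International Conference on Machine Learning*, 2017.

[15] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

[16] T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

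[17] Y. Ouyang, D. Spector, and C. B. Stockdale. A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform on $\mathbb R^n$. arXiv:2608.18068, 2026.

[18] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11:2635–2670, 2010.

[19] A. Shapiro. Asymptotic behavior of optimal solutions in stochastic programming. *Mathematics of Operations Research*, 18, 1993.

[20] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *Advances in Neural Information Processing Systems*, 2010.

[21] B. Zhu, S. Li, M. Yi, and Y. Liu. Stability and sharper risk bounds with convergence rate $\tilde O(1/n^2)$. arXiv:2410.09766, 2024.
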